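\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,url}
\usepackage{palatino}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{keywords}{\noindent\textsc{Keywords:}}{\mbox{}}

\begin{document}

\title{The exact growth rate of upper semicomputable sumtests for the universal semimeasure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m$ be a universal lower semicomputable semimeasure on binary strings. Its sumtests are the non-negative functions $e$ with
\[
 \sum_x m(x)e(x)\le 1\,.
\]
Bauwens studied how large an upper semicomputable sumtest can be on strings of length $n$. He placed the answer between $n/(\log n)^5$ and $n(\log n)^2$, up to constant factors.

We determine it within a constant factor. Let $\tau(n)$ be the total $m$-weight of the strings longer than $n$. Every upper semicomputable sumtest is $O(n/\tau(n))$ on strings of length $n$, and a single such test reaches $n/\tau(n)$ at every large length. Hence tests can be superlinear, but the factor gained over $n$ grows more slowly than every computable non-decreasing unbounded function. More generally, for $\log n\le d\le n$, the optimal order of the $2^{n-d}$-th largest value on strings of length $n$ is $d/\tau(n)$, and one test attains it for all these $d$.
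\end{abstract}

\begin{keywords}
universal semimeasure -- sumtest -- Chaitin's $\Omega$ -- Kolmogorov complexity
\end{keywords}

\section{Introduction}

By a \emph{semimeasure} we mean a non-negative real function $P$ on binary strings whose values add up to at most $1$. A non-negative function $e$ is a \emph{sumtest} for $P$ when
\[
 \sum_x P(x)e(x)\le 1\,.
\]
A large value $e(x)$ counts as evidence that $x$ was not drawn from $P$. A function is \emph{lower} (\emph{upper}) \emph{semicomputable} if it is the pointwise limit of a computable non-decreasing (non-increasing) sequence of rational-valued functions. We fix a \emph{universal} semimeasure $m$: it is lower semicomputable, and every lower semicomputable semimeasure is $O(m)$. Within a constant factor, $m(x)$ equals $2^{-K(x)}$, where $K$ is prefix complexity; see~\cite{LiVitanyi}. Logarithms are binary, and $|x|$ is the length of $x$.

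One expects little evidence to be available against $m$, and indeed all its lower semicomputable sumtests are bounded~\cite{BauwensTerwijn}. Upper semicomputable ones behave differently. From now on, \emph{test} means upper semicomputable sumtest for $m$. The earlier results are the following.
\begin{itemize}
\item Unbounded tests exist (Bauwens and Terwijn~\cite[Proposition 5.1]{BauwensTerwijn}).
\item Every test is $O(|x|(\log|x|)^2)$ (Bauwens~\cite[Theorem 3]{Bauwens}; see also~\cite{BauwensPhd}).
\item Some test reaches a constant times $n/(\log n)^5$ at every large length $n$ \cite[Theorem 6]{Bauwens}.\footnote{As printed, the proof of the supporting Proposition~5 in~\cite{Bauwens} ends with the divergent series $\sum_n(\log n)^{-2}$. We do not use that proposition. The stated lower bound is correct, since it follows from Theorem~\ref{th:lower} below.}
\item No test dominates all tests within constant factors \cite[Corollary 7]{Bauwens}.
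\end{itemize}
We know of no later improvement of the two bounds, which are a factor $(\log n)^7$ apart.

Our main result closes this gap. The answer involves the tail of $m$,
\[
 \tau(n)=\sum_{|x|>n}m(x)\,.
\]
Every test $e$ satisfies the first inequality below, and some test $e^*$ satisfies the second for all large $n$ (Theorems~\ref{th:upper} and~\ref{th:lower}):
\[
 \max_{|x|=n}e(x)\le O\!\left(\frac{n}{\tau(n)}\right),
 \qquad\qquad
 \max_{|x|=n}e^*(x)\ge \frac{n}{\tau(n)}\,.
\]
The implicit constant depends on $e$. On the logarithmic scale, the estimate $\log n\pm O(\log\log n)$ of~\cite{Bauwens} becomes $\log n-\log\tau(n)\pm O(1)$. The factor $1/\tau(n)$ tends to infinity, but more slowly than every computable non-decreasing unbounded function. (Its logarithm is essentially the inverse of a busy beaver function studied by Andreev~\cite{Andreev}.) It follows that the optimal rate is not within a constant factor of any computable function.

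The same theorems tell how many strings can have large values. For integers $d$ with $\log n\le d\le n$, the $2^{n-d}$-th largest value of a test on strings of length $n$ is $O(d/\tau(n))$, and for $e^*$ and large $n$ it is at least $d/\tau(n)$. So in this range one test is optimal in distribution. Pointwise, every test is far from optimal: another test exceeds it by a factor $n/(\log n)^2$ on some string of each large length (Corollary~\ref{cor:nouniversal}).

Several ideas in the proofs come from~\cite{Bauwens}. A large test value forces the approximation of $m(x)$ to grow many times; a domination constant can be fixed by running a construction for all its candidate values; and large tests arise by repeatedly deleting heavy strings from a list. That paper also uses approximations of Chaitin's number $\Omega$ to select stages in its lower bound. What is new here is to measure time by the increase of $\Omega$ in both bounds, with a separate rate for each string. This treats all sizes of test values together and avoids the logarithmic factors that come from dividing a budget among them.

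\section{A pointwise bound on upper semicomputable sumtests}
\label{sec:pointwise}

We first bound the value of a test at $x$ by comparing the convergence of $m(x)$ with that of $\sum_y m(y)$.

Let $m_t(x)$, $t\ge0$, be a computable non-decreasing approximation of $m(x)$ by non-negative rationals, with $m_t(x)=0$ whenever $|x|>t$. Put $m_{-1}=0$ and
\[
 \Delta_t=m_t-m_{t-1}\,,\qquad
 \Omega_t=\sum_x m_t(x)\,,\qquad
 \Omega=\sum_x m(x)\,.
\]
The $\Omega_t$ form a computable non-decreasing sequence of rationals with limit $\Omega\le1$, and
\begin{equation}\label{eq:tail}
 \Omega-\Omega_t\ge\tau(t)>0\,.
\end{equation}
Define
\[
 \rho(x)=\inf\left\{\frac{1+\log\big(m(x)/m_t(x)\big)}{\Omega-\Omega_t}\;:\;m_t(x)>0\right\}.
\]

\begin{theorem}\label{th:pointwise}
For every test $e$ there is a constant $c$ such that $e(x)\le c\,\rho(x)$ for all $x$.
\end{theorem}

\emph{Remark.} Take $m=2^{-K}$ and $m_t(x)=2^{-K^t(x)}$ for $|x|\le t$, where $K^t$ is prefix complexity with time bound $t$. The theorem and~\eqref{eq:tail} give
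\[
 e(x)\le c\,\frac{1+K^t(x)-K(x)}{\tau(t)}\qquad\text{for all $x$ and all }t\ge|x|\,.
\]
The difference $K^t(x)-K(x)$ is known as computational depth~\cite{depth}. A partial converse of the theorem is given in Proposition~\ref{prop:converse}.

\begin{proof}
The plan is to copy the enumeration of $m$ and to pay compound interest on the weight of each $x$, at a rate proportional to the current approximation of $e(x)$. The sumtest condition keeps the total interest finite, so $m$ must dominate the result.

Let $e_s$, $s\ge0$, be a computable non-increasing rational approximation of $e$. Let $N_t$ be the least positive integer such that $N_t\ge e_0(x)$ for all $|x|\le t$, and let
\[
 \delta_t=(\Omega_{t+1}-\Omega_t)/N_t\,.
\]
For each integer $k\ge1$ we run a process that increases a rational-valued function $\mu$, initially zero. In round $t=0,1,2,\dots$ it does the following.
\begin{enumerate}
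\item Add $\Delta_t$ to $\mu$.
\item Repeat $N_t$ times: search for an $s$ such that
\begin{equation}\label{eq:search}
 \sum_x\mu(x)e_s(x)\le 2^k,
\end{equation}
and then multiply $\mu(x)$ by $1+2^{-k}\delta_t\,e_s(x)$ for every $x$.
\end{enumerate}
During round $t$ the function $\mu$ vanishes on strings longer than $t$, so~\eqref{eq:search} is decidable. If a search never ends, $\mu$ is never changed again. In either case let $\mu^k$ be the pointwise limit of $\mu$. It is lower semicomputable uniformly in $k$.

We first find a $k$ for which all searches end. Over all rounds, step~1 adds weight at most $\Omega$. By~\eqref{eq:search}, each repetition in step~2 adds weight at most $\delta_t$, so step~2 adds at most $\sum_tN_t\delta_t\le\Omega$. Hence $\sum_x\mu^k(x)\le2$ for every $k$, and $\sum_k\mu^k/(4k^2)$ is a lower semicomputable semimeasure. Therefore
\[
 \mu^k(x)\le Ck^2m(x)
\]
with $C$ independent of $k$ and $x$. Fix $k$ with $Ck^2<2^k$. At every moment of process $k$ we have
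\[
 \sum_x\mu(x)e(x)\le Ck^2\sum_xm(x)e(x)<2^k.
\]
The left sum has finitely many non-zero terms, so~\eqref{eq:search} holds for all large $s$. Thus this process completes every round.

Now suppose $m_t(x)>0$, so that $|x|\le t$. After step~1 of round $t$ we have $\mu(x)\ge m_t(x)$. Consider a round $u\ge t$. Since $e(x)\le N_u$, the number $y=2^{-k}\delta_u\,e(x)$ lies in $[0,1]$. Each of the $N_u$ repetitions therefore multiplies $\mu(x)$ by at least $1+y\ge2^y$. So step~2 of round $u$ increases $\log\mu(x)$ by at least $2^{-k}e(x)(\Omega_{u+1}-\Omega_u)$. Summing over $u\ge t$, we get
\[
 \log m_t(x)+2^{-k}e(x)(\Omega-\Omega_t)\le\log\mu^k(x)\le k+\log m(x)\,.
\]
This proves the theorem with $c=k2^k$.
\end{proof}

\section{Upper bound in terms of the length}

We use two facts about $\tau$. They are folklore; compare~\cite[Theorem 3]{Andreev}. An \emph{order} is a computable non-decreasing unbounded function from $\mathbb N$ to the positive integers.

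\begin{lemma}\label{lem:tail}
There is an integer $C$ such that $\Omega-\Omega_n\le C\tau(n)$ for all $n$. For every order $\alpha$ we have $1/\tau(n)=o(\alpha(n))$.
\end{lemma}

\begin{proof}
Let $b_n$ be a computable non-decreasing sequence of rationals with a finite limit $b$. Giving weight $b_i-b_{i-1}$ to the string $0^i$, for each $i\ge1$, defines a multiple of a computable semimeasure. Hence
\[
 b-b_n\le O\Big(\sum_{i>n}m(0^i)\Big)\le O(\tau(n))\,.
\]
The choice $b_n=\Omega_n$ gives the first claim. The choice $b_n=-1/\lceil\sqrt{\alpha(n)}\,\rceil$ gives $1/\tau(n)\le O(\sqrt{\alpha(n)})$, and hence the second.
\end{proof}

For integers $0\le d\le n$, let $e[n,d]$ be the $2^{n-d}$-th largest value of $e$ on the strings of length $n$, counted with multiplicity. Thus $e[n,n]$ is the maximum of these values and $e[n,0]$ is their minimum.

\begin{theorem}\label{th:upper}
For every test $e$ there is a constant $c$ such that
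\[
 e[n,d]\le c\,\frac{d+\log n}{\tau(n)}
\]
for all $n\ge2$ and $0\le d\le n$. In particular, $\max_{|x|=n}e(x)\le O(n/\tau(n))$.
\end{theorem}

\begin{proof}
By universality, there is a rational $\gamma>0$ such that
\[
 m(x)\ge q(x):=\gamma\,2^{-|x|}/(|x|+1)^2\qquad\text{for all }x.
\]
The statement does not involve the approximation of $m$. So we may replace $m_t(x)$ by $\max\{m_t(x),q(x)\}$ for $t\ge|x|$, and apply Theorem~\ref{th:pointwise} to this approximation.

At least $2^{n-d}$ strings $x$ of length $n$ satisfy $e(x)\ge e[n,d]$. One of them has $m(x)\le2^{d-n}$, and hence $m(x)/m_n(x)\le2^d(n+1)^2/\gamma$. Taking $t=n$ in the definition of $\rho(x)$ and using~\eqref{eq:tail}, we obtain
\[
 e[n,d]\le e(x)\le O\!\left(\frac{1+d+2\log(n+1)+\log(1/\gamma)}{\tau(n)}\right).\qedhere
\]
\end{proof}

\section{Construction of optimal upper semicomputable tests}

Given a computable function $L$ from strings to $\mathbb N$, we lower some of its values to zero and obtain an upper semicomputable function $e_L$ with $\sum_x m(x)e_L(x)<\infty$. We then choose $L$ so that many large values remain.

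Summability rests on Chaitin's theorem~\cite{Chaitin75} that $\Omega$ is Martin-L\"of random: if $U_1,U_2,\dots$ are uniformly effectively open sets of reals and $U_k$ has Lebesgue measure at most $2^{-k}$, then $\Omega\notin\bigcap_kU_k$. For the sum of an arbitrary universal semimeasure, see~\cite[Theorems 6 and 7]{BienvenuShen}. We use it through the next lemma, a weighted variant of Solovay's criterion~\cite[Theorem 10]{BienvenuShen}.

\begin{lemma}\label{lem:omega}
For every computable function $L$ from strings to $\mathbb N$,
\[
 \sum_x\sum_{t\ge0}\Delta_t(x)\,L(x)\,2^{-L(x)(\Omega-\Omega_t)}<\infty\,.
\]
\end{lemma}

\begin{proof}
For real $\omega$ let
\[
 F(\omega)=\sum_x\ \sum_{t:\ \Omega_t<\omega}\Delta_t(x)\,L(x)\,2^{-L(x)(\omega-\Omega_t)}.
\]
By~\eqref{eq:tail}, the sum in the lemma is $F(\Omega)$. The term of index $(x,t)$ is a non-negative computable function on the open half-line $(\Omega_t,\infty)$ and is zero elsewhere. So the terms are uniformly lower semicomputable, and the sets $U_k=\{\omega:F(\omega)>2^{k+1}\}$ are uniformly effectively open.

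The integral of this term is $\Delta_t(x)/\ln2$ if $L(x)>0$, and $0$ otherwise. Hence $\int F\le\Omega/\ln2<2$, and $U_k$ has measure at most $2^{-k}$. So $\Omega\notin U_k$ for some $k$, and $F(\Omega)$ is finite.
\end{proof}

We now define $e_L$. Partition the strings into the finite \emph{blocks}
\[
 B=\{x:|x|=n,\ L(x)=\ell\}\,.
\]
In each block we discard the heavier half of the remaining strings whenever the approximation of $\Omega$ has gained another $1/\ell$. Precisely, for $t\ge n$ let
\[
 h_t=\lfloor\ell\,(\Omega_t-\Omega_n)\rfloor\,.
\]
Put $A_n=B$. For $t>n$, let $A_t$ consist of the $\lfloor 2^{h_{t-1}-h_t}|A_{t-1}|\rfloor$ elements of $A_{t-1}$ with the smallest values of $m_t$, ties being broken lexicographically. A string of $B$ \emph{survives} if it belongs to every $A_t$. Let $e_L(x)=L(x)$ if $x$ survives, and $e_L(x)=0$ otherwise.

\begin{proposition}\label{prop:sumtest}
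For every computable $L$ from strings to $\mathbb N$, the function $e_L$ is upper semicomputable and $\sum_xm(x)e_L(x)<\infty$. In a block $B$ with parameters $n$ and $\ell$, exactly $\lfloor2^{-h}|B|\rfloor$ strings survive, for some integer $h$ with $0\le h\le\ell\,(\Omega-\Omega_n)$.
\end{proposition}

\begin{proof}
The sets $A_t$ decrease and are computable from $n$, $\ell$ and $t$. So $e_L$ is upper semicomputable.

Fix a block $B$. The integers $h_t$ are non-decreasing and bounded, so they reach a final value $h$, and
\begin{equation}\label{eq:h}
 \ell\,(\Omega-\Omega_n)-1\le h\le\ell\,(\Omega-\Omega_n)\,.
\end{equation}
From that stage on, $A_t$ equals the set $A$ of survivors. Since $\lfloor\lfloor a\rfloor/b\rfloor=\lfloor a/b\rfloor$ for positive integers $b$, induction gives $|A_t|=\lfloor2^{-h_t}|B|\rfloor$. This proves the last claim.

It remains to bound the weight of the survivors. We write $f(S)$ for $\sum_{x\in S}f(x)$. For $t>n$, the set $A_t$ consists of the lightest elements of $A_{t-1}$ and contains at most a fraction $2^{h_{t-1}-h_t}$ of them. Therefore
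\[
 2^{h_t}m_t(A_t)\le2^{h_{t-1}}m_t(A_{t-1})\le2^{h_{t-1}}m_{t-1}(A_{t-1})+2^{h_t}\Delta_t(B)\,.
\]
At the start, $h_n=0$ and $m_n(A_n)=\Delta_n(B)$, because $m_{n-1}$ vanishes on $B$. Adding these inequalities and passing to the limit gives $2^hm(A)\le\sum_{t\ge n}2^{h_t}\Delta_t(B)$. By~\eqref{eq:h} we have $h_t-h\le1-\ell\,(\Omega-\Omega_t)$. Hence
\[
 \sum_{x\in B}m(x)e_L(x)=\ell\,m(A)\le2\sum_{x\in B}\sum_{t\ge n}\Delta_t(x)\,L(x)\,2^{-L(x)(\Omega-\Omega_t)}.
\]
By Lemma~\ref{lem:omega}, the sum over all blocks is finite.
\end{proof}

For later use, we confine the large values to a prescribed set $D$. The test $e^*$ of the introduction is obtained when $D$ contains all strings.

\begin{theorem}\label{th:lower}
Let $D$ be a decidable set that contains at least half of the strings of each length. There is an integer-valued test $e$, vanishing outside $D$, such that
\[
 e[n,d]\ge\frac{d}{\tau(n)}
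\]
for all large $n$ and all integers $d$ with $\log n\le d\le n$. In particular, $\max_{|x|=n}e(x)\ge n/\tau(n)$ for all large $n$.
\end{theorem}

\begin{proof}
We cannot compute $\tau(n)$, so we reserve a block for each power of two. For $n\ge1$, go through the strings of length $n$ in $D$ in lexicographic order and form consecutive disjoint sets $B_{n,1},B_{n,2},\dots$ of sizes
\[
 |B_{n,j}|=\left\lfloor\frac{2^{n}}{2j(j+1)}\right\rfloor.
\]
This is possible because the sizes add up to at most $2^{n-1}$. For each $n$, the sizes are zero from some computable point on. Let $L=2^j$ on $B_{n,j}$, and let $L=0$ on all remaining strings. Then $L$ is computable.

Let $n\ge16$ and $\log n\le d\le n$. Let $j$ be the largest integer with
\[
 2^j(\Omega-\Omega_n)\le d/2\,.
\]
Since $d\ge4$, we have $j\ge1$. By~\eqref{eq:tail} and Lemma~\ref{lem:tail}, $2^j\le n/\tau(n)\le n^2$ for large $n$. So for all large $n$, independently of $d$,
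\[
 2j(j+1)\le\sqrt n\le2^{d/2}.
\]
Apply Proposition~\ref{prop:sumtest} to the block $B_{n,j}$. Here $h\le d/2$, so the number of survivors is
\[
 \left\lfloor\frac{2^{n-h}}{2j(j+1)}\right\rfloor\ge2^{n-d}.
\]
By the maximality of $j$, and with $C$ from Lemma~\ref{lem:tail}, the value of $e_L$ on each survivor is
\[
 2^j>\frac{d}{4(\Omega-\Omega_n)}\ge\frac{d}{4C\tau(n)}\,.
\]

Finally, by Proposition~\ref{prop:sumtest} there is an $n_0$ with $\sum_{|x|\ge n_0}m(x)e_L(x)\le1/(4C)$. Let $e(x)=4Ce_L(x)$ if $|x|\ge n_0$, and $e(x)=0$ otherwise. This is the required test.
\end{proof}

The two bounds determine which computable rates can be reached at all large lengths.

\begin{corollary}\label{cor:computable}
Some test $e$ has $e[n,n]/n\to\infty$, while every test $e$ has $e[n,n]=o(n\alpha(n))$ for every order $\alpha$. For computable $g:\mathbb N\to\mathbb N$, a test with $e[n,n]\ge g(n)$ for all large $n$ exists if and only if $g(n)=O(n)$.
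\end{corollary}

\begin{proof}
The first sentence follows from Theorems~\ref{th:upper} and~\ref{th:lower}, Lemma~\ref{lem:tail} and $\tau(n)\to0$. It also gives a suitable test when $g(n)=O(n)$. If $g(n)/n$ is unbounded, let $\alpha(n)$ be the maximum of $1$ and the numbers $\lfloor g(i)/i\rfloor$ for $1\le i\le n$. This is an order, and $g(n)\ge n\alpha(n)$ at each of the infinitely many $n$ where it increases. So no suitable test exists.
\end{proof}

They also give a quantitative form of Bauwens's result that no test is universal.

\begin{corollary}\label{cor:nouniversal}
For every test $e$ and every order $\alpha$ there is a test $e'$ such that, for all large $n$, some $x$ of length $n$ satisfies
\[
 e(x)<\alpha(n)\log n\qquad\text{and}\qquad e'(x)\ge n/\tau(n)\,.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{th:upper} and Lemma~\ref{lem:tail}, there is an $n_0\ge2$ such that $e[n,1]<\alpha(n)\log n$ for $n\ge n_0$. For these $n$, at least $2^{n-1}$ strings of length $n$ satisfy $e(x)<\alpha(n)\log n$. This condition is enumerable. Let $D$ contain the first $2^{n-1}$ strings found for each $n\ge n_0$, together with all strings shorter than $n_0$. Then $D$ is decidable, and Theorem~\ref{th:lower} provides $e'$.
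\end{proof}

\emph{Remark.} The term $\log n$ in Theorem~\ref{th:upper} cannot be replaced by $o(\log n)$, and the order in Corollary~\ref{cor:nouniversal} cannot be replaced by a constant. To see this, let $z_0,z_1,\dots$ list the strings in length-lexicographic order, and put $\bar e(x)=e^*(z_{|x|})$. By universality, $\sum_{|x|=n}m(x)\le O(m(z_n))$, so a positive multiple of $\bar e$ is a test. For every large $l$ there is an $n$ with $|z_n|=l$ such that $\bar e\ge l/\tau(l)$ on \emph{all} strings of length $n$; here $2^l\le n+1<2^{l+1}$. Moving the $m$-weight of all strings of length $i$ to the string of $2^i$ zeros, for each $i$, gives a lower semicomputable semimeasure. Hence $\tau(l)\le O(\tau(n))$. So for some $\varepsilon>0$ we have $\bar e[n,0]\ge\varepsilon(\log n)/\tau(n)$ for infinitely many $n$.

\medskip
We end by showing that the condition of Theorem~\ref{th:pointwise} is also sufficient for functions that, like $e_L$, arise from a computable function by erasing values.

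\begin{proposition}\label{prop:converse}
Let $L$ be a computable function from strings to $\mathbb N$, and let $S$ be a set of strings with enumerable complement. Then $\sum_{x\in S}m(x)L(x)<\infty$ if and only if there is a $c>0$ with $L(x)\le c\,\rho(x)$ for all $x\in S$.
\end{proposition}

\begin{proof}
Suppose the sum is finite. The function equal to $L$ on $S$ and to $0$ elsewhere is then a multiple of a test, and Theorem~\ref{th:pointwise} applies.

Conversely, suppose $L(x)\le c\,\rho(x)$, and let $T\ge0$ be least with $L(x)(\Omega-\Omega_T)<2c$. We claim that $m_{T-1}(x)\le m(x)/2$. This is clear if $m_{T-1}(x)=0$. Otherwise $T\ge1$, and the minimality of $T$ gives
\[
 1+\log\frac{m(x)}{m_{T-1}(x)}\ge\rho(x)(\Omega-\Omega_{T-1})\ge2\,,
\]
which proves the claim. Consequently
\[
 m(x)\le2\sum_{t\ge T}\Delta_t(x)\le2^{2c+1}\sum_{t\ge0}\Delta_t(x)\,2^{-L(x)(\Omega-\Omega_t)}.
\]
Multiply by $L(x)$, sum over $x\in S$, and apply Lemma~\ref{lem:omega}.
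\end{proof}

\end{document}
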